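\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hf}{\tfrac12}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Learning where to look -- An EnKF-type method with an accelerated,
affine-invariant rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haber, Lucka and Ruthotto proposed an Ensemble Kalman Filter (EnKF) with resampled particles and stated an $O(1/j)$ rate for smooth, strongly convex objectives. For the same objectives, we give a derivative-free ensemble method that converges linearly at the accelerated rate of the best matrix bounds on the curvature, without being told those bounds. Let $\tau_*$ be the infimum of $\sum_i\sqrt{\lambda_i(N^{-1}M)}$ over all matrices $N$ and $M$ that bound the curvature from below and above. In dimension $n$ and with condition number $\kappa$, the method reaches relative accuracy $\epsilon$ with $O(\tau_*(\log(1/\epsilon)+n\log^2 (2\kappa)))$ forward evaluations. It also satisfies the standard accelerated bound $O(n\sqrt\kappa\log(1/\epsilon))$. The number $\tau_*$ is affine invariant and at most $n\sqrt\kappa$. It can be smaller by a factor of order $n$ even in optimally preconditioned coordinates. No continuity of the Hessian is assumed, and one particle per iteration suffices. The method learns the covariance of its particles through rank-one Kalman updates and an inflation step. Known lower bounds imply that neither term of the complexity bound can be improved in general by more than logarithmic factors.
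\end{abstract}

\section{Introduction}

Many inverse and learning problems ask for the minimizer of $\phi(\theta)=\mathcal D(F(\theta))$ over $\theta\in\R^n$, where $\mathcal D$ is a loss and the forward operator $F$ can be run but is hard to differentiate. Ensemble Kalman methods \cite{ILS,SS} replace derivatives by evaluations of $F$ on a small cloud of particles. Their cost is measured by the number of these evaluations.

The basic method never leaves the affine span of its initial ensemble. Haber, Lucka and Ruthotto \cite{HLR} removed this restriction by drawing $k$ new isotropic particles in every iteration. Their Theorem~1 states that $\Ex\|\bar\theta_j-\theta^*\|^2\le C/j$ when $\phi$ is smooth and strongly convex. (For nonlinear $F$ this can fail if the spread of the particles is held fixed; see Example~\ref{ex:bias}.) Chada and Tong \cite{CT} proved algebraic rates for a nonlinear method with covariance inflation. For linear $F$, Latz et al.\ \cite{LLSW} and Che et al.\ \cite{CHMW} recently obtained linear convergence with small ensembles, with bounds that depend on the conditioning. Latz et al.\ observe that their isotropic noise destroys the affine invariance of the EnKF, and that restoring it would require the inverse Hessian.

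The strongest guarantees for this class come from randomized derivative-free optimization. Let $\phi$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. The accelerated method of Nesterov and Spokoiny \cite{NS} uses $O(n\sqrt\kappa\log(1/\epsilon))$ function values. Dorn et al.\ \cite{Dorn} showed that the factor $n\sqrt\kappa$ is necessary in the worst case when $\kappa\le n^2$. Further progress therefore needs a finer description of the curvature. If it is bounded above by a matrix $M$, isotropic directions give the factor $\sqrt{n\tr M/\mu}$, and coordinate sampling with a known diagonal gives $\sum_i\sqrt{M_{ii}/\mu}$ \cite{Yue,AQRY,NSt}; see also \cite{OPT,RSGD} for subspace methods under such bounds. For quadratics with Hessian $M$, Yue et al.\ \cite{Yue} state the factor $\sum_i\sqrt{\lambda_i(M)/\mu}$. Their accelerated results for other functions assume a Lipschitz Hessian. Adapting the sampling covariance is an established idea \cite{HO,SMG}, and it yields condition-free asymptotic rates on quadratics \cite{GK}. With gradients, preconditioners can be learned by backtracking or online learning \cite{KPSH,GCYU}.

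In this paper we allow arbitrary, unknown matrix bounds on both sides. For twice differentiable $\phi$, define
\[
 \tau_*=\inf\Big\{\sum_{i=1}^n\sqrt{\lambda_i(N^{-1}M)}\;:\;
 0\prec N\preceq\nabla^2\phi(\theta)\preceq M\ \text{ for all }\theta\Big\}.
\]
The general definition, given below, needs only one derivative. Our method is given only $\mu$ and $L$. It reaches relative accuracy $\epsilon$ in expectation with
\begin{equation}\label{eq:headline}
 O\Big(\min\Big\{\tau_*\Big(\log\frac1\epsilon+n\log^2(2\kappa)\Big),\;
 n\sqrt\kappa\,\log\frac1\epsilon\Big\}\Big)
\end{equation}
forward evaluations. The number $\tau_*$ is no larger than any of the factors listed above, and it is unchanged by affine changes of variables. Theorem~\ref{thm:free} gives a sharper form of \eqref{eq:headline}. It covers every ensemble size $k\le n$, and its additive term is small when only a few directions have to be learned. To our knowledge, the leading term is new for non-quadratic objectives even when $N=\mu I$.

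If $N$ and $M$ were known, the leading term would follow from accelerated coordinate descent \cite{AQRY,NSt} in a basis that diagonalizes both. Our inner iteration is a variant of that scheme. The difficulty is to learn two matrices, neither of which need equal the Hessian anywhere. We run the accelerated iteration on a proximal problem, as in \cite{LMH}, and turn each failure into a certificate, in the spirit of \cite{CDHS}. A certificate triggers a rank-one update, as in Shor's space dilation \cite{Shor}. We count these updates with the log-determinant divergence of \cite{CM}, following the potential-function analysis of quasi-Newton methods \cite{BN}. Such updates only make the estimates more conservative, and this raises the cost of the inner iteration. The main new ingredient is an inflation step that brings this cost back down, uses no evaluations, and moves the estimates \emph{closer} to every sufficiently good pair $(N,M)$.

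Sec.~\ref{sec:method} describes the method. Sec.~\ref{sec:conv} proves the convergence results and compares them with known upper and lower bounds. Sec.~\ref{sec:ext} discusses two refinements, and Sec.~\ref{sec:conc} concludes.

\section{An Ensemble Kalman Filter with learned covariance}\label{sec:method}

We minimize a differentiable function $\phi(\theta)=\mathcal D(F(\theta))$, where $F:\R^n\to\R^m$ and $\mathcal D:\R^m\to\R$. One forward evaluation yields one value of $\phi$. We fix the number of particles $1\le k\le n$. We write $\|s\|_A^2=s^\top As$, and use $\|\cdot\|$ for the Euclidean and spectral norms.

A pair $(N,M)$ of symmetric positive definite matrices is a \emph{bracket} for $\phi$ if
\begin{equation}\label{eq:bracket}
 \hf\|s\|_N^2\le\phi(\theta+s)-\phi(\theta)-\nabla\phi(\theta)^\top s\le\hf\|s\|_M^2
 \qquad\text{for all }\theta,s\in\R^n .
\end{equation}
Throughout, $(\mu I,LI)$ is a known bracket. For any positive definite pair $(N,M)$, let $t_1\ge\dots\ge t_n$ be the square roots of the eigenvalues of $N^{-1}M$, and set
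\begin{equation}\label{eq:rho}
 \tau(N,M)=\sum_{i=1}^nt_i,\qquad \rho_k(N,M)=\frac{\tau(N,M)}k+t_1 .
\end{equation}
Their infima over all brackets are denoted by $\tau_*$ and $\rho_k^*$. Note that $\rho_1^*\le2\tau_*$.

The number $\rho_k$ is unchanged when the same congruence is applied to $N$ and $M$. It is nondecreasing in $M$ and nonincreasing in $N$, and
\begin{equation}\label{eq:rules}
 \rho_k(\alpha N,\beta M)=\sqrt{\beta/\alpha}\;\rho_k(N,M),\qquad
 \rho_k(N,M_1+M_2)\le\rho_k(N,M_1)+\rho_k(N,M_2).
\end{equation}
For the last rule, stack $M_1^{1/2}N^{-1/2}$ on top of $M_2^{1/2}N^{-1/2}$ and use the triangle inequality for the nuclear and spectral norms. Every bracket has $t_n\ge1$, and hence $\rho_k\ge n/k+1$.

We say that $(B,T)$ \emph{balances} $(N,M)$ if
\begin{equation}\label{eq:balance}
 B^\top NB=T^{-1},\qquad B^\top MB=T,\qquad T=\operatorname{diag}(t_1,\dots,t_n).
\end{equation}
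Such a pair always exists. Write $N^{-1/2}MN^{-1/2}=OT^2O^\top$ with $O$ orthogonal, and take $B=N^{-1/2}OT^{-1/2}$.

The method maintains an anchor point $x$ and two positive definite matrices $X$ and $Y$. Up to fixed factors, $X$ estimates $M^{-1}$ and $Y$ estimates $N$. Its basic unit is the \emph{sweep} in Algorithm~\ref{alg:sweep}, which approximately minimizes the misfit plus a Gaussian prior term centered at $x$. The step $s$ has the same form as the update of \cite{HLR}; Sec.~\ref{sec:loss} makes the correspondence explicit. The differences are that the particles have covariance $\sigma^2BB^\top$, that there is a momentum variable $z$, and that every step is tested against $X$.

\begin{algorithm}[t]
\caption{One sweep}\label{alg:sweep}
\begin{algorithmic}
\STATE \textbf{Inputs:} Anchor $x$, matrices $X,Y\succ0$, tolerance $\delta>0$.
\STATE Put $\psi(\theta)=\phi(\theta)+\hf\|\theta-x\|_Y^2$ and $w=z=x$. Let $(B,T)$ balance $(Y,X^{-1}+Y)$, and set
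\[
 a=\frac1{8\rho_k(Y,X^{-1}+Y)},\qquad \ell=\frac{L+\|Y\|}2,\qquad
 \sigma=\frac{\sqrt{\delta/\tr T}}{n\,\ell\,\|B\|^2}.
\]
\FOR{$\lceil8/a\rceil$ iterations}
\STATE (1) Set $v=(w+az)/(1+a)$. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\{\pm1\}^n$. Put $\omega_i=\sigma B\xi_i$ and $\Omega=[\omega_1,\dots,\omega_k]$.
\STATE (2) Evaluate $q_i=\psi(v+\omega_i)-\psi(v)$ for $i=1,\dots,k$, and set $s=-\dfrac a{k\sigma^2}\,\Omega q$.
\STATE (3) Abort the sweep and return $(v,s)$ unless
\begin{equation}\label{eq:test}
 \phi(v+s)+\phi(v-s)-2\phi(v)\le\hf\|s\|_{X^{-1}}^2+a\delta .
\end{equation}
\STATE (4) Update $w\leftarrow v+s$ and $z\leftarrow(1-a)z+av+BTB^{-1}s$.
\ENDFOR
\STATE \textbf{Output:} $x^+=w$ if $\psi(w)\le\psi(x)$, and $x^+=x$ otherwise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} organizes the sweeps into \emph{stages} and corrects the matrices by
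\[
 \mathcal K(A,y)=A-\frac34\,\frac{Ayy^\top A}{y^\top Ay}.
\]
This is the Kalman covariance update for a scalar observation along $y$ with noise variance $y^\top Ay/3$. It satisfies $A/4\preceq\mathcal K(A,y)\preceq A$. After an aborted sweep we apply it to the vector $\tilde y$ with entries
\begin{equation}\label{eq:y}
 \tilde y_i=\frac{\phi(v+s+\sigma'e_i)-\phi(v+s)}{\sigma'}-\frac{\phi(v-s+\sigma'e_i)-\phi(v-s)}{\sigma'},
 \qquad
 \sigma'=\frac{\sqrt{a\delta}}{2L\sqrt{n(\|X\|+1/\mu)}},
\end{equation}
where $e_1,\dots,e_n$ is the standard basis.

\begin{algorithm}[t]
\caption{Derivative-free minimization of $\mathcal D(F(\theta))$ with learned covariance}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} Point $\bar\theta_0$, any positive definite guess $(N_0,M_0)$, budget $\rho\ge n/k+1$, tolerance $\delta_0>0$.
\STATE Set $x=\bar\theta_0$, $X=M_0^{-1}/6^2$, $Y=N_0/400^2$ and $P=I/k+e_1e_1^\top$.
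\FOR{stages $\nu=0,1,2,\dots$}
\STATE (1) \emph{Inflate.} While $r:=\rho_k(Y,X^{-1})>72000\rho$, let $(B,T)$ balance $(Y,X^{-1})$ and update
\begin{equation}\label{eq:inflate}
 X\leftarrow X+\frac1{2r}BPB^\top,\qquad Y\leftarrow Y+\frac1{2r}B^{-\top}PB^{-1}.
\end{equation}
\STATE (2) Run Algorithm~\ref{alg:sweep} with $\delta=2^{-\nu}\delta_0$.
\STATE (3) If the sweep was \emph{aborted}, compute $\tilde y$ by \eqref{eq:y} and set $X\leftarrow\mathcal K(X,\tilde y)$.
\STATE (4) Otherwise put $u=x^+-x$ and $c=\psi(x)+\psi(x^+)-2\psi(x+u/2)$. If $\|u\|_Y^2\le10^{-4}c$, \emph{accept} and set $x\leftarrow x^+$. If not, \emph{reject} and set $Y\leftarrow\mathcal K(Y,u)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inflation loop always ends. Indeed, \eqref{eq:inflate} adds at least $1/(2kr)$ to each $1/t_i$, and $kr\le(n+k)t_1$. Thus $t_1$ decreases geometrically, and $r$ eventually falls below the threshold.

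An \emph{iteration} is a group of at most $k+3$ forward evaluations. Each pass through the loop of Algorithm~\ref{alg:sweep} is one iteration. The remaining evaluations of a stage fit into $\lceil2n/k\rceil\le2\rho$ iterations. After inflation, \eqref{eq:rules} gives $\rho_k(Y,X^{-1}+Y)\le72000\rho+n/k+1\le72001\rho$. Consequently,
\begin{equation}\label{eq:cost}
 \text{every stage takes at most }C_1\rho\text{ iterations, where }C_1=5\cdot10^6 .
\end{equation}
We write $\bar\theta_j$ for the anchor after $j$ iterations. Since $\phi(x^+)\le\psi(x^+)\le\psi(x)=\phi(x)$, the sequence $\phi(\bar\theta_j)$ is nonincreasing. All numerical constants were chosen to keep the proofs short.

\section{Convergence of the algorithm and comparison to existing methods}\label{sec:conv}

We first analyze Algorithm~\ref{alg:main} with an adequate budget $\rho$. We then remove the need to know such a budget, and finally compare the result with other bounds.

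\subsection{Convergence analysis for strongly convex problems}

We use two assumptions.
\begin{itemize}
\item[A1:] The function $\phi$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, that is, $(\mu I,LI)$ is a bracket. Evaluations are exact.
\item[A2:] There is a bracket $(N,M)$, unknown to the algorithm, with $\rho_k(N,M)\le\rho$.
\end{itemize}
A2 is only a condition on the input $\rho$. Let $\theta^*$ be the minimizer and $\phi^*=\phi(\theta^*)$. Every bracket satisfies $M\succeq\mu I$ and $N\preceq LI$. For convex $\phi$, the upper inequality in \eqref{eq:bracket} is equivalent to
\begin{equation}\label{eq:coco}
 \|\nabla\phi(\theta)-\nabla\phi(\theta')\|_{M^{-1}}^2\le(\nabla\phi(\theta)-\nabla\phi(\theta'))^\top(\theta-\theta')
 \qquad\text{for all }\theta,\theta';
\end{equation}
see \cite[Theorem 2.1.5]{Nes}, applied in the norm $\|\cdot\|_M$.

We measure the quality of the anchor by the proximal gap
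\[
 G_Y(x)=\max_h\big\{\phi(x)-\phi(x+h)-\hf\|h\|_Y^2\big\}.
\]
Within a sweep, let $p$ be the minimizer of $\psi$ and write $G=G_Y(x)=\psi(x)-\psi(p)$. If the sweep is completed, put $\eta=\psi(x^+)-\psi(p)\in[0,G]$. If it is aborted, put $\eta=0$. The first lemma holds for arbitrary $X$ and $Y$.

\begin{lemma}\label{lem:sweep}
For any inputs of Algorithm~\ref{alg:sweep}, $\Ex\,\eta\le\frac{23}{24}G+8\delta$.
\end{lemma}

\begin{proof}
Since $\nabla\psi$ is $2\ell$-Lipschitz,
\begin{equation}\label{eq:fd}
 |q_i-\omega_i^\top\nabla\psi(v)|\le\ell\|\omega_i\|^2\le \ell\sigma^2n\|B\|^2=\sigma\sqrt{\delta/\tr T}.
\end{equation}
We now change coordinates by $\theta=B\theta'$ and drop the primes. Then $Y=T^{-1}$, $X^{-1}+Y=T$ and $\omega_i=\sigma\xi_i$. In particular $T\succeq I$, and $\psi$ is $1$-strongly convex in $\|\cdot\|_Y$.

Consider one iteration and condition on the past. Put $g=\nabla\psi(v)$ and $\bar z=(1-a)z+av$. By \eqref{eq:fd}, the proposed updates are $w^+=v-a\tilde g$ and $z^+=\bar z-aT\tilde g$, where
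\[
 \tilde g=\hat g+\zeta,\qquad \hat g=\frac1k\sum_{i=1}^k\xi_i\xi_i^\top g,\qquad
 \|\zeta\|^2\le\|\zeta\|_T^2\le\delta .
\]
Let $\chi=g^\top\hat g\ge0$. Since $\|\xi_i\|_T^2=\tr T$ and $\Ex(\xi_i^\top g)^4\le3\|g\|^4$, we have
\begin{equation}\label{eq:moments}
 \Ex\hat g=g,\qquad
 \Ex\|\hat g\|_T^2=\frac{\tr T}k\|g\|^2+\Big(1-\frac1k\Big)\|g\|_T^2\le\frac{\|g\|^2}{8a},\qquad
 \Ex\chi^2\le3\|g\|^4 .
\end{equation}

Define $V=\psi(w)-\psi(p)+\hf\|z-p\|_Y^2$, and let $V^+$ be its value at $(w^+,z^+)$. Suppose that the test \eqref{eq:test} is passed. Convexity gives $\phi(v-s)\ge\phi(v)-\nabla\phi(v)^\top s$, so
\[
 \psi(v+s)\le\psi(v)+g^\top s+\hf\|s\|_T^2+a\delta .
\]
Using $s=-a\tilde g$ and $|g^\top\zeta|\le\frac14\|g\|^2+\delta$, we obtain $V^+\le W-a\chi$, where
\[
 W=\psi(v)-\psi(p)+\frac a4\|g\|^2+\frac{a^2}2\|\tilde g\|_T^2+2a\delta+\hf\|z^+-p\|_Y^2 .
\]
The variable $W$ is defined and nonnegative whether or not the test is passed. Hence
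\begin{equation}\label{eq:pass}
 \Ex[V^+\ind_{\rm pass}]\le\Ex W-a\,\Ex[\chi\ind_{\rm pass}].
\end{equation}

Expanding the last square in $W$ gives
\begin{align*}
 \Ex W\le{}&\Big[\psi(v)-\psi(p)+\hf\|\bar z-p\|_Y^2-ag^\top(\bar z-p)\Big]\\
 &+\frac a4\|g\|^2+a^2\Ex\|\tilde g\|_T^2+a\sqrt\delta\,\|\bar z-p\|_Y+2a\delta .
\end{align*}
The definition of $v$ implies $a(\bar z-p)=a(v-p)+(1-a)(v-w)$. Strong convexity therefore yields
\[
 -ag^\top(\bar z-p)\le a\big(\psi(p)-\psi(v)-\hf\|v-p\|_Y^2\big)+(1-a)\big(\psi(w)-\psi(v)\big).
\]
Also $\|\bar z-p\|_Y^2\le(1-a)\|z-p\|_Y^2+a\|v-p\|_Y^2$. So the expression in square brackets is at most $(1-a)V$. Next, \eqref{eq:moments} and $a\le1/8$ give $a^2\Ex\|\tilde g\|_T^2\le\frac a4\|g\|^2+a\delta$. Finally, $\bar z$ is a convex combination of $w$ and $z$, and both lie within $\sqrt{2V}$ of $p$ in $\|\cdot\|_Y$. Thus $\sqrt\delta\,\|\bar z-p\|_Y\le V/2+\delta$. Altogether,
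\[
 \Ex W\le(1-a/2)V+\frac a2\|g\|^2+4a\delta .
\]

Call the iteration \emph{safe} if the conditional probability of failing the test is at most $1/12$. In a safe iteration, the Cauchy--Schwarz inequality and \eqref{eq:moments} give $\Ex[\chi\ind_{\rm fail}]\le\hf\|g\|^2$. Since $\Ex\chi=\|g\|^2$, inequality \eqref{eq:pass} becomes
\begin{equation}\label{eq:safe}
 \Ex[V^+\ind_{\rm pass}]\le(1-a/2)V+4a\delta .
\end{equation}

Let $A_i$ be the event that the first $i$ iterations are all safe and pass the test, and let $V_i$ be the value of $V$ after them. Safety is determined by the past, so \eqref{eq:safe} gives
$\Ex[V_{i+1}\ind_{A_{i+1}}]\le(1-a/2)\Ex[V_i\ind_{A_i}]+4a\delta$. We have $V_0\le2G$. For $J=\lceil8/a\rceil$ it follows that
\[
 \Ex[\eta\ind_{A_J}]\le\Ex[V_J\ind_{A_J}]\le2e^{-4}G+8\delta\le G/24+8\delta .
\]
If the sweep is completed and $A_J$ does not occur, then there is a first unsafe iteration and it passes the test. Conditioning on the past at that iteration shows that this has probability at most $11/12$. Since $\eta\le G$, the lemma follows.
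\end{proof}

We next show that a stage that is not accepted exposes an error in $X$ or $Y$. Define the targets
\[
 X_*=M^{-1}/6^2,\qquad Y_*=N/400^2 .
\]

\begin{lemma}\label{lem:outcomes}
The following hold for every realization of a stage.
\begin{itemize}
\item[(a)] If the sweep is aborted, then $\tilde y\ne0$ and $\|\tilde y\|_{X_*}^2\le\frac14\|\tilde y\|_X^2$.
\item[(b)] If it is rejected, then $u\neq0$, $\|u\|_{Y_*}^2\le\frac14\|u\|_Y^2$ and $G_{\mathcal K(Y,u)}(x)\le4G$.
\item[(c)] If it is accepted, then $G_Y(x^+)\le\eta+G/48$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $y=\nabla\phi(v+s)-\nabla\phi(v-s)$. By convexity, $s^\top y$ is at least the left side of \eqref{eq:test}. Therefore
\[
 \hf\|s\|_{X^{-1}}^2+a\delta<s^\top y\le\|s\|_{X^{-1}}\|y\|_X .
\]
This implies $\|s\|_{X^{-1}}\le2\|y\|_X$ and $a\delta\le\hf\|y\|_X^2$. By \eqref{eq:coco}, $\|y\|_{M^{-1}}^2\le2s^\top y\le4\|y\|_X^2$.

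Each quotient in \eqref{eq:y} exceeds the corresponding partial derivative by an amount in $[0,L\sigma'/2]$. Hence
\[
 \|\tilde y-y\|^2\le\frac{nL^2\sigma'^2}4=\frac{a\delta}{16(\|X\|+1/\mu)}.
\]
As $M^{-1}\preceq I/\mu$, both $\|\tilde y-y\|_X$ and $\|\tilde y-y\|_{M^{-1}}$ are at most $\frac14\|y\|_X$. We conclude that $\|\tilde y\|_X\ge\frac34\|y\|_X>0$ and $\|\tilde y\|_{M^{-1}}\le\frac94\|y\|_X\le3\|\tilde y\|_X$.

(b) The lower inequality in \eqref{eq:bracket} also holds for $\psi$. Applied at $x+u/2$ in both directions, it gives $c\ge\frac14\|u\|_N^2$. Thus $\|u\|_N^2\le4c<4\cdot10^4\|u\|_Y^2$, which proves the first two claims. By convexity, for every $h$,
\[
 \phi(x)-\phi(x+h)-\hf\|h\|_{Y/4}^2\le4\big(\phi(x)-\phi(x+h/4)-\hf\|h/4\|_Y^2\big)\le 4G .
\]
Since $\mathcal K(Y,u)\succeq Y/4$, the third claim follows.

(c) Strong convexity of $\psi$ gives $\|x^+-p\|_Y\le\sqrt{2\eta}$. For every $h$,
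\begin{align*}
 \phi(x^+)-\phi(x^++h)-\hf\|h\|_Y^2&=\psi(x^+)-\psi(x^++h)+u^\top Yh\\
 &\le\eta-\hf\|x^++h-p\|_Y^2+u^\top Yh
 \;\le\;\eta+\hf\|u\|_Y^2+\sqrt{2\eta}\,\|u\|_Y .
\end{align*}
Now $c\le G+\eta\le2G$, so acceptance implies $\|u\|_Y^2\le2\cdot10^{-4}G$. The last two terms then add up to at most $0.0201\,G\le G/48$.
\end{proof}

This lemma holds for every bracket and does not use the bound in A2. In particular, the updates in Algorithm~\ref{alg:main} are well defined for every budget.

To count these updates, define for positive definite $A$ and $A_*$
\[
 H(A,A_*)=\log\det\big(\tfrac34A+\tfrac14A_*\big)-\tfrac34\log\det A-\tfrac14\log\det A_*,
\]
and set $\Phi=H(X,X_*)+H(Y,Y_*)$. The function $H$ is invariant under congruence. It equals $\sum_i\gamma(\lambda_i(A_*^{-1}A))$, where $\gamma(\lambda)=\log(\frac34\lambda+\frac14)-\frac34\log\lambda$ satisfies
\begin{equation}\label{eq:gamma}
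 0\le\gamma(\lambda)\le\tfrac34|\log\lambda|,\qquad \lambda\le(4/3)^4e^{4\gamma(\lambda)} .
\end{equation}
Up to a constant independent of $A$, we have $H(A,A_*)=\log\det(A+A_*/3)-\frac34\log\det A$.

\begin{lemma}\label{lem:kalman}
If $y\ne0$ and $\|y\|_{A_*}^2\le\frac14\|y\|_A^2$, then $H(\mathcal K(A,y),A_*)\le H(A,A_*)-\frac18$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
 y^\top A(A+A_*/3)^{-1}Ay\ge\frac{(y^\top Ay)^2}{y^\top(A+A_*/3)y}\ge\frac{12}{13}\,y^\top Ay .
\]
By the matrix determinant lemma, the update multiplies $\det(A+A_*/3)$ by at most $1-\frac34\cdot\frac{12}{13}=\frac4{13}$. It multiplies $\det A$ by $\frac14$. The change in $H$ is thus at most $\log\frac4{13}+\frac34\log4<-\frac18$.
\end{proof}

The inflation step enlarges both $X$ and $Y$, although it may be that only one of them is too small in a given direction. The next inequality bounds the resulting harm. It is essential that $T$ appears only once on its right side, although each of the two summands of $R$ can be close to $T$.

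\begin{lemma}\label{lem:matrix}
Let $T,\tilde X,\tilde Y\succ0$ and $R=(T^{-1}+\tilde X)^{-1}+(T^{-1}+\tilde Y)^{-1}$. Then
\[
 \frac{\tr R}k+\|R\|\le\frac{\tr T}k+\|T\|+2\rho_k(\tilde Y,\tilde X^{-1}).
\]
\end{lemma}

\begin{proof}
Let $(\tilde B,\tilde T)$ balance $(\tilde Y,\tilde X^{-1})$, and put $\Sigma=\tilde B\tilde B^\top$. By \eqref{eq:balance},
\[
 \tr(\Sigma\tilde X^{-1})=\tr(\Sigma^{-1}\tilde Y^{-1})=\tr\tilde T,\qquad
 \tilde X\succeq\Sigma/\|\tilde T\|,\qquad \tilde Y\succeq\Sigma^{-1}/\|\tilde T\| .
\]
Let $\Pi$ be the spectral projection of $\Sigma$ for $[1,\infty)$, and let $\Pi'=I-\Pi$. Then $\Pi\preceq\Sigma$ and $\Pi'\preceq\Sigma^{-1}$. The matrix $(T^{-1}+\tilde X)^{-1}$ is bounded above by both $\tilde X^{-1}$ and $T$, and likewise for $\tilde Y$. Hence
\begin{align*}
 \tr(T^{-1}+\tilde X)^{-1}&\le\tr(\Pi\tilde X^{-1})+\tr(\Pi'T)\le\tr\tilde T+\tr(\Pi'T),\\
 \tr(T^{-1}+\tilde Y)^{-1}&\le\tr(\Pi'\tilde Y^{-1})+\tr(\Pi T)\le\tr\tilde T+\tr(\Pi T).
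\end{align*}
Adding these gives $\tr R\le\tr T+2\tr\tilde T$. Moreover,
\[
 R\preceq\big(I/\|T\|+\Sigma/\|\tilde T\|\big)^{-1}+\big(I/\|T\|+\Sigma^{-1}/\|\tilde T\|\big)^{-1}.
\]
On each eigenspace of $\Sigma$, one of these two terms is at most $\|\tilde T\|$ and the other is at most $\|T\|$. So $\|R\|\le\|T\|+\|\tilde T\|$. The two estimates prove the lemma.
\end{proof}

\begin{lemma}\label{lem:inflate}
Under A2, each inflation step \eqref{eq:inflate} decreases $\Phi$ by at least $1/125$.
\end{lemma}

\begin{proof}
Apply the congruence $A\mapsto B^{-1}AB^{-\top}$ to $X$ and $X_*$, and $A\mapsto B^\top AB$ to $Y$ and $Y_*$. Both $X$ and $Y$ become $T^{-1}$, and the step adds $P/(2r)$ to each. Note that $\tr(PT)=\tr T/k+\|T\|=r$. Put $\tilde X=\frac13B^{-1}X_*B^{-\top}$ and $\tilde Y=\frac13B^\top Y_*B$. By \eqref{eq:rules} and A2,
\[
 \rho_k(\tilde Y,\tilde X^{-1})=3\cdot6\cdot400\,\rho_k(N,M)\le7200\rho\le r/10 .
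\]
Let $R$ be as in Lemma~\ref{lem:matrix}. By concavity of $\log\det$, the step increases $\log\det(T^{-1}+\tilde X)+\log\det(T^{-1}+\tilde Y)$ by at most
\[
 \frac{\tr(PR)}{2r}\le\frac{\tr R/k+\|R\|}{2r}\le\frac{r+r/5}{2r}=\frac35 .
\]
It increases each of $\log\det X$ and $\log\det Y$ by
\[
 \log\det\Big(I+\frac{TP}{2r}\Big)\ge\log\Big(1+\frac{\tr(TP)}{2r}\Big)=\log\frac32 .
\]
The change in $\Phi$ is therefore at most $\frac35-\frac32\log\frac32<-\frac1{125}$.
\end{proof}

We can now combine the progress of the anchor with the progress of the matrices. Put $\Delta=\phi(\bar\theta_0)-\phi^*+\delta_0$. The input $\delta_0$ may be taken arbitrarily small at no cost in evaluations.

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let
\[
 d=\sum_{i=1}^n\big|\log\lambda_i(N^{-1}N_0)\big|+\sum_{i=1}^n\big|\log\lambda_i(M^{-1}M_0)\big| .
\]
The anchor $x_\nu$ after $\nu$ stages of Algorithm~\ref{alg:main} satisfies
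\begin{equation}\label{eq:stages}
 \Ex[\phi(x_\nu)-\phi^*]\le68\,\Delta\exp(36d-\nu/48).
\end{equation}
Consequently, for every iteration $j\ge0$,
\begin{equation}\label{eq:rate}
 \frac\mu2\,\Ex\|\bar\theta_j-\theta^*\|^2\le\Ex[\phi(\bar\theta_j)-\phi^*]
 \le70\,\Delta\exp\Big(36d-\frac j{48C_1\rho}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Initially $\Phi\le\frac34d$ by \eqref{eq:gamma}. By Lemmas~\ref{lem:outcomes}, \ref{lem:kalman} and~\ref{lem:inflate}, $\Phi$ never increases. Consider
\[
 Z=e^{48\Phi}\,G_Y(x).
\]
Inflation does not increase $Z$, because it decreases $\Phi$ and increases $Y$. Let $Z$ and $\Phi$ denote the values just before a sweep, and $Z^+$ the value at the end of the stage.

If the sweep is aborted or rejected, $\Phi$ drops by at least $1/8$ and the proximal gap grows by at most a factor of $4$. Then $Z^+\le4e^{-6}Z\le Z/48$. If it is accepted, Lemma~\ref{lem:outcomes}(c) applies. In all three cases,
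\[
 Z^+\le e^{48\Phi}\eta+Z/48 .
\]
By Lemma~\ref{lem:sweep}, the values $Z_\nu$ after $\nu$ stages satisfy
\[
 \Ex Z_{\nu+1}\le\tfrac{47}{48}\,\Ex Z_\nu+8e^{36d}\,2^{-\nu}\delta_0 .
\]
We have $Z_0\le e^{36d}(\phi(\bar\theta_0)-\phi^*)$ and $8\sum_{i\ge0}2^{-i}(48/47)^{i+1}=384/23<17$. It follows that
\begin{equation}\label{eq:Z}
 \Ex Z_\nu\le17\,\Delta\,e^{36d}\,(47/48)^\nu .
\end{equation}

It remains to bound the error by $Z$. Put $\lambda=e^{4\Phi}\ge1$. By \eqref{eq:gamma}, $Y\preceq(4/3)^4\lambda Y_*\preceq\lambda N$. Take $h=(\theta^*-x)/(2\lambda)$ in the definition of $G_Y(x)$. Convexity and $\hf\|x-\theta^*\|_N^2\le\phi(x)-\phi^*$ give
\[
 G_Y(x)\ge\Big(\frac1{2\lambda}-\frac1{4\lambda}\Big)(\phi(x)-\phi^*).
\]
Hence $\phi(x)-\phi^*\le4Z$, and \eqref{eq:Z} proves \eqref{eq:stages}. By \eqref{eq:cost}, at least $\lfloor j/(C_1\rho)\rfloor$ stages are complete after $j$ iterations. Since $\phi(\bar\theta_j)$ is nonincreasing and $68e^{1/48}<70$, the second inequality in \eqref{eq:rate} follows. The first is strong convexity.
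\end{proof}

A poor initial guess therefore delays convergence by $O(d)$ stages, which is logarithmic in its error, and has no effect on the rate.

\subsection{Convergence without knowledge of the budget}

To remove A2, we interleave several runs. Equal time sharing would multiply the leading term by a factor of order $\log\kappa$, so we use a different schedule. Given $0<\epsilon\le1/2$, set
\[
 S=1+\lceil48\log(68/\epsilon)\rceil,\qquad \Lambda=1+\lceil\log_2\sqrt\kappa\rceil .
\]
For $l=0,\dots,\Lambda-1$, run $l$ is Algorithm~\ref{alg:main} with the common inputs $\bar\theta_0$ and $\delta_0$, and with
\[
 N_0=\mu I,\qquad M_0=4^l\mu I,\qquad \rho=\rho^{(l)}:=3\cdot2^l(n/k+1).
\]
Give the $\nu$-th stage of run $l$, for $\nu=1,2,\dots$, the label
\[
 \rho^{(l)}\big(S+\Lambda\max\{\nu-S,0\}\big).
\]
Execute the stages in nondecreasing order of their labels, keeping their order within each run. Now $\bar\theta_j$ denotes the anchor with the smallest objective value over all runs after $j$ iterations in total.

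For a bracket $(N,M)$, let $\bar t=\tau(N,M)/n$ and $\log_+=\max\{\log,0\}$, and define
\[
 d(N,M)=\sum_{i=1}^n\Big|\log\frac{\lambda_i(N)}\mu\Big|+\sum_{i=1}^n\log_+\frac{\lambda_i(M)}{\mu\,\bar t^{\,2}} .
\]
For $N=\mu I$ this equals $2\sum_i\log_+(t_i/\bar t)\le n$, so only directions stiffer than average contribute. In particular $d(\mu I,LI)=0$.

\begin{theorem}\label{thm:free}
Assume only A1. There is an absolute constant $C$ such that the interleaved method satisfies
\[
 \frac\mu2\,\Ex\|\bar\theta_j-\theta^*\|^2\le\Ex[\phi(\bar\theta_j)-\phi^*]\le\epsilon\Delta
\]
whenever one of the following conditions holds:
\begin{itemize}
\item[(a)] $j\ge C\rho_k(N,M)\big(\log(1/\epsilon)+d(N,M)\log(2\kappa)\big)$ for some bracket with $N\succeq\frac\mu2I$;
\item[(b)] $j\ge C\rho_k^*\big(\log(1/\epsilon)+n\log^2(2\kappa)\big)$;
\item[(c)] $j\ge C\,(n/k)\sqrt\kappa\,\log(1/\epsilon)$.
\end{itemize}
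For $k=1$, the number of forward evaluations needed is bounded by \eqref{eq:headline}.
\end{theorem}

\begin{proof}
(a) We may assume that $\rho_k(N,M)\le(n/k+1)\sqrt\kappa$, since otherwise $(\mu I,LI)$ gives a weaker requirement on $j$. Let $l\ge0$ be the least integer with $2^l(n/k+1)\ge\rho_k(N,M)$. Then $l\le\Lambda-1$, $\rho^{(l)}\le6\rho_k(N,M)$ and $2^l\ge\bar t$.

Obtain $M'$ from $M$ by raising every eigenvalue below $4^l\mu$ to $4^l\mu$. Then $(N,M')$ is a bracket and $M'\preceq M+4^l\mu I$. By \eqref{eq:rules},
\[
 \rho_k(N,M')\le\rho_k(N,M)+\rho_k(\tfrac\mu2I,4^l\mu I)\le(1+\sqrt2)\,2^l(n/k+1)\le\rho^{(l)} .
\]
So run $l$ satisfies A2 with the bracket $(N,M')$. Because $2^l\ge\bar t$, the number $d$ of Theorem~\ref{thm:main} for this run is at most $d(N,M)$. By \eqref{eq:stages}, the run has expected error at most $\epsilon\Delta$ after $S+\lfloor1728\,d(N,M)\rfloor$ stages. All these stages have labels at most
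\[
 \beta=\rho^{(l)}\big(S+1728\,\Lambda\,d(N,M)\big).
\]
A run $l'$ has stages with label at most $\beta$ only if $\rho^{(l')}S\le\beta$, and then it has at most $S+\beta/(\Lambda\rho^{(l')})$ of them. The budgets form a geometric sequence. By \eqref{eq:cost}, all stages with label at most $\beta$ together take at most
\[
 C_1\sum_{l':\,\rho^{(l')}S\le\beta}\Big(\rho^{(l')}S+\frac\beta\Lambda\Big)\le3C_1\beta
\]
iterations. Since $S=O(\log(1/\epsilon))$ and $\Lambda=O(\log(2\kappa))$, this proves (a).

(b) Take a bracket with $\rho_k(N,M)\le2\rho_k^*$, and set
\[
 \hat N=\hf(N+\mu I),\qquad \hat M=2(M^{-1}+L^{-1}I)^{-1}.
\]
This is again a bracket, because the lower inequality in \eqref{eq:bracket} is linear in $N$ and \eqref{eq:coco} is linear in $M^{-1}$. From $\hat N\succeq N/2$ and $\hat M\preceq2M$ we get $\rho_k(\hat N,\hat M)\le4\rho_k^*$. From $\frac\mu2I\preceq\hat N\preceq LI$, $\hat M\preceq2LI$ and $\bar t\ge1$ we get $d(\hat N,\hat M)\le2n\log(2\kappa)$. Now apply (a) and enlarge $C$.

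(c) Apply (a) to $(\mu I,LI)$ and use $k\le n$.

For $k=1$, an iteration uses at most four evaluations and $\rho_1^*\le2\tau_*$. Thus (b) and (c) give \eqref{eq:headline}.
\end{proof}

\subsection{Comparison to other methods}

The bound \eqref{eq:rate} replaces the rate $C/j$ of \cite{HLR} by a linear rate. Unlike that paper, we let the spread $\sigma$ shrink with the tolerance. The following example shows why a fixed spread is not enough for the theorem as stated there.

\begin{example}\label{ex:bias}
Let $n=m=k=1$, $\mathcal D(t)=t$ and $F(\theta)=\theta^2+\sin\theta-\theta$. Then $1\le\phi''\le3$ and $\theta^*=0$. With $\omega=\pm\sigma$ and the prescribed step size $1/(j\sigma^2)$, the iteration of \cite{HLR} satisfies
\[
 j\,(\Ex\bar\theta_{j+1}-\Ex\bar\theta_j)=1-2\,\Ex\bar\theta_j-\frac{\sin\sigma}\sigma\,\Ex\cos\bar\theta_j .
\]
If $\Ex\bar\theta_j^2\to0$, the right side tends to $1-\sin\sigma/\sigma>0$. This forces $\Ex\bar\theta_j\to\infty$, a contradiction.
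\end{example}

We turn to the accelerated bounds quoted in the introduction. For every bracket $(\mu I,M)$, the inequality $(M^{1/2})_{ii}\le\sqrt{M_{ii}}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chain}
 \tau_*\le\sum_i\sqrt{\lambda_i(M)/\mu}\le\sum_i\sqrt{M_{ii}/\mu}\le\sqrt{n\tr M/\mu}.
\end{equation}
The last expression is $n\sqrt\kappa$ for $M=LI$. One could also run an accelerated gradient method with finite differences. Even with the best fixed preconditioner supplied for free, its bound has the factor $n\inf t_1\ge\tau_*$, where the infimum is over all brackets. The gain of $\tau_*$ over this factor, and over the last two factors in \eqref{eq:chain}, can be polynomial in $n$.

\begin{example}\label{ex:stiff}
Let $\phi(\theta)=f_1(\theta)+f_2(U^\top\theta)$. Here $f_1$ has the bracket $(I,4I)$, $f_2$ is convex with a $K$-Lipschitz gradient, and $U\in\R^{n\times b}$ is unknown and has orthonormal columns. Take $\mu=1$ and $L=K+4$. The bracket $(I,4I+KUU^\top)$ has $\tau\le2n+b\sqrt K$ and $\bar t\ge2$, so $d(N,M)\le b\log(1+K/4)$. If $b\sqrt K\le n$, Theorem~\ref{thm:free}(a) with $k=1$ gives
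\[
 O\big(n\log(1/\epsilon)+nb\log^2(K+4)\big)
\]
evaluations. The leading term is optimal up to a constant: $\Omega(n\log(1/\epsilon))$ values are needed for small $\epsilon$ already at condition number $2$ \cite[Theorem 2.5]{Dorn}.

As an oscillatory instance, take $f_2(y)=\frac K2\sum_i(\hf y_i^2+\alpha^{-2}\sin(\alpha y_i))$ with any frequency $\alpha>0$. Its Hessian takes both values $0$ and $KI$. Every bracket for $\phi$ therefore has $t_1^2\ge K/4$, so no linear change of variables improves the order of the condition number. The Lipschitz constant of $\nabla^2f_2$ grows with $\alpha$, but our bound does not.

Let $b=1$ and $K=n^2$, and let $U$ have entries $\pm n^{-1/2}$. Our method needs $O(n\log(1/\epsilon)+n\log^2n)$ evaluations. The last two factors in \eqref{eq:chain} are of order $n^{3/2}$, and both $n\sqrt\kappa$ and $n\inf t_1$ are of order $n^2$.
\end{example}

Finally, we ask whether $\tau$ is the right quantity. We take $m=1$ and $\mathcal D(t)=t$, so that a forward evaluation reveals only the value of $\phi$. We use the following case of \cite[Corollary 2.4]{Dorn}.

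\begin{quote}
Consider the $1$-strongly convex functions on $\R^b$ with a $t^2$-Lipschitz gradient, $t\ge1$, and with minimizer in the unit ball. Suppose that a randomized algorithm uses at most $Q$ exact values and, on each such function, has error at most $1/32$ with probability at least $2/3$. Then $Q\ge b\min\{b,t\}/4096$. This remains true if the functions are restricted to quadratics.
\end{quote}

\begin{proposition}\label{prop:lower}
Let $0\prec N\preceq M$ be known to the algorithm. Suppose that it uses at most $Q$ values and has error at most $1/32$ with probability at least $2/3$ on every $\phi$ with bracket $(N,M)$ and $\|\theta^*\|_N\le1$. Then
\[
 Q\ge\frac{\sum_{i=1}^n\min\{i,t_i\}}{4096\,(1+\log n)} .
\]
If $t_1^2\le\tau(N,M)$, the numerator is at least $\tau(N,M)/2$.
\end{proposition}

\begin{proof}
After a linear change of variables, $N=I$ and $M=\operatorname{diag}(t_i^2)$. Fix $b\le n$, and let $f$ belong to the quoted class with $t=t_b$. Then $\phi(\theta)=f(\theta_1,\dots,\theta_b)+\hf\sum_{i>b}\theta_i^2$ has the bracket $(N,M)$ and $\|\theta^*\|\le1$. A value of $\phi$ costs one value of $f$, and the first $b$ coordinates of the output minimize $f$ at least as accurately. Hence $\min\{b,t_b\}\le4096\,Q/b$. Summing over $b$ gives the first claim. The second follows from $\sum_{i\ge1}\max\{t_1-i,0\}\le t_1^2/2$.
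\end{proof}

For the same task, apply Theorem~\ref{thm:main} with $k=1$, $\bar\theta_0=0$, $\delta_0=1$, $\rho=\rho_1(N,M)$ and $(N_0,M_0)=(N,M)$. Then $d=0$ and $\Delta\le1+t_1^2/2$, so by Markov's inequality $O(\tau\log(2t_1))$ values suffice. Thus $\tau(N,M)$ is the complexity, up to logarithmic factors, for every spectrum with $t_1^2\le\tau$.

An additive term is also unavoidable when the bracket is unknown. Every strongly convex quadratic has $\tau_*=n$. Yet the quoted result with $b=t=n$ shows that $n^2/4096$ values are needed at an accuracy with $\log(1/\epsilon)=O(\log n)$. On this class, the term $n\tau_*\log^2(2\kappa)$ in \eqref{eq:headline} is necessary apart from its logarithms.

\section{Practical improvements and extensions}\label{sec:ext}

The method of \cite{HLR} uses the exact derivative of the loss and needs little memory. Both features carry over under additional conditions.

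\subsection{Using the derivative of the loss}\label{sec:loss}

Suppose that $\mathcal D$ is differentiable and that $\|F(\theta+\omega)-F(\theta)-F'(\theta)\omega\|\le c_F\|\omega\|^2$ with a known constant $c_F$. This is a uniform version of the Taylor assumption in \cite{HLR}. Let $\mathbf Q$ be the matrix with columns $F(v+\omega_i)-F(v)$. Step (2) of Algorithm~\ref{alg:sweep} may then use
\[
 q=\mathbf Q^\top\nabla\mathcal D(F(v))+\Omega^\top Y(v-x).
\]
Apart from the prior term, the step $s$ is now a multiple of $\Omega\mathbf Q^\top\nabla\mathcal D$, the update direction of \cite{HLR}. Set $\ell=1+c_F\|\nabla\mathcal D(F(v))\|$ and recompute $\sigma$ before drawing the particles. Then \eqref{eq:fd} holds. This is the only property of $q$ that we used, so both theorems remain valid.

\subsection{Reducing the memory}

In general, Algorithm~\ref{alg:main} stores $O(n^2)$ numbers and computes one eigendecomposition per sweep or inflation step. Suppose, however, that $N_0$ and $M_0$ are multiples of the identity. Then $X$ and $Y$ act as scalars on the orthogonal complement of a subspace $\mathcal S$ that starts as $\{0\}$.

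To maintain this structure, choose each column of $B$ in $\mathcal S$ or in $\mathcal S^\perp$. Then $BB^\top$ and its inverse also act as scalars on $\mathcal S^\perp$. A Kalman update adds one vector to $\mathcal S$. An inflation step adds at most the two vectors $Be_1$ and $B^{-\top}e_1$. Under A2, Lemmas~\ref{lem:outcomes}, \ref{lem:kalman} and~\ref{lem:inflate} allow at most $6d$ Kalman updates and $94d$ inflation steps in the whole run. Hence $\dim\mathcal S\le200d$. If the basis of $\mathcal S^\perp$ is represented by Householder reflections, such a run stores $O(n(k+d))$ numbers.

\section{Conclusions}\label{sec:conc}

We have shown that an ensemble method with resampled particles can learn both an upper and a lower curvature matrix from forward evaluations while keeping an accelerated rate. For every smooth, strongly convex objective, the leading cost is $O(\tau_*)$ evaluations per digit of accuracy. The price of not knowing the matrices is additive and independent of the accuracy.

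The result is a complexity bound in exact arithmetic. Its constants are large, and we have not tested the method numerically. The lower bound of Proposition~\ref{prop:lower} concerns a fixed accuracy and does not match every spectrum. For instance, when $\tau_*$ is much larger than $n^2$, cutting-plane methods \cite{Vai} with finite differences are faster. We also do not know the optimal additive term when $\tau_*$ is much larger than $n$.

\end{document}
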